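# A Short Proof of Convergence for Ordered Q-Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordered Q-learning follows each Q-learning update with a projection that enforces a known order among the estimates. Fox, De Pellegrini and Altman stated that it converges with probability one whenever the optimal Q-function is monotone. This work gives a short, self-contained proof of their theorem. The setting is a finite discounted Markov decision process with a partial order on the states, rewards of bounded variance, and Robbins–Monro stepsizes at every state-action pair. The proof combines the martingale convergence theorem with one deterministic comparison lemma, which yields boundedness and convergence together. The initial estimate is arbitrary, and the Bellman operator need not preserve monotonicity.

## KEYWORDS

Q-learning, MDP, Monotonicity, Partial Orders, Stochastic Approximation

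## 1 INTRODUCTION

In many control problems some states are known in advance to be better than others. An edge device, for instance, is better off with more energy and fresher data. Ordered Q-learning (OQL) [1] exploits this knowledge. After updating the estimate at one state, it raises the estimates at larger states and lowers those at smaller states until they are consistent with the new value.

The main learning result of [1], its Theorem 2, asserts that OQL converges to the optimal Q-function $q_*$ whenever $q_*$ is monotone. The difficulty is that a component can move without being visited, so it is no longer a weighted average of its own observations. The body of [1] sketches a proof. Its Appendix D argues in detail under stronger hypotheses on rewards and transitions, through a boundedness proposition, six lemmas and a general stochastic approximation theorem. Several of these steps are imported from [2].

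**Main contribution.** This work proves Theorem 2 of [1] assuming only that $q_*$ is monotone, in the standard setting of a finite discounted model, bounded reward variance and Robbins–Monro stepsizes (Theorem 1 below). The key observation is that the projection can raise a component only to the value of a strictly smaller component. Hence a monotone upper bound on the noise-free targets is also, asymptotically, an upper bound on the iterates. Choosing the bound to be $q_*$ plus $\gamma$ times the largest past error finishes the proof. No separate stability theorem, nested bounding sequences or restarted noise processes are needed.

The two related statements in Appendix D of [1] are also treated. Its Theorem 4, on general maps, follows from the same lemma. Its Theorem 5, which adds sufficient conditions for $q_*$ to be monotone, is proved for total orders. For general partial orders that statement is false as written, and a counterexample and a corrected version are given.

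Sec. 2 reviews earlier work and Sec. 3 fixes the model. The whole proof of the main theorem is in Sec. 4. Sec. 5 concerns conditions for monotonicity, Sec. 6 concludes, and Appendix A covers general maps.

## 2 RELATED WORKS

Tsitsiklis [2] proved convergence of Q-learning by first establishing boundedness and then trapping the iterates between successively tighter bounds. Self-contained treatments appear in [3, 4]. These arguments concern the algorithm without projection. Kunnumkal and Topaloglu [5, 6] proved convergence for variants that project the estimates onto a set of monotone vectors.

The closest work besides [1] is the Monotone-ADP algorithm of Jiang and Powell [7], which uses the same projection as OQL. Their proof also builds on [2]. It assumes a finite horizon, bounded observations, a monotone initial estimate and a Bellman operator that preserves monotonicity.

The devices used below have precedents:

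- Handling the projection by moving through the states along the order follows [7].
- Evaluating the noise at $q_*$, rather than at the current estimate, is taken from Wainwright [8].
- Adding the tail of the noise series to the iterate is the classical perturbed-state method [9].
- Running maxima are used in [2, 3].

The contribution here is to combine them into a single comparison lemma with a time-varying bound, which removes the remaining machinery.

## 3 SYSTEM MODEL

Consider a Markov decision process with a finite state space $\mathcal S$, finite nonempty action sets $\mathcal A(s)$, transition probabilities $p(\cdot\mid s,a)$, mean rewards $r(s,a)$ and discount factor $\gamma\in[0,1)$. The optimal Q-function is the unique solution of the Bellman equation [10]

$$
q_*(s,a)=r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\,v_*(s'),\qquad v_*(s)=\max_{b\in\mathcal A(s)}q_*(s,b). \tag{1}
$$

Let $\mathcal I$ be the set of pairs $(s,a)$ with $a\in\mathcal A(s)$. A partial order on $\mathcal S$ induces one on $\mathcal I$, where $(s,a)\le(s',a')$ means $s\le s'$ and $a=a'$. A vector $f\in\mathbb R^{\mathcal I}$ is *monotone* if $f(i)\le f(j)$ whenever $i\le j$.

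Inequalities between vectors are componentwise, and scalars are identified with constant vectors. The maximum norm is written $\|\cdot\|$, and $y^+=\max\{y,0\}$.

## 4 LEARNING THE OPTIMAL Q-FUNCTION

### 4.1 Ordered Q-learning

The projection at $k\in\mathcal I$, as in [1, Sec. 5.1], is

$$
(\Pi_k f)(i)=\begin{cases}\max\{f(i),f(k)\}& i>k,\\ \min\{f(i),f(k)\}& i<k,\\ f(i)&\text{otherwise.}\end{cases}
$$

Given indices $i_t\in\mathcal I$, stepsizes $\alpha_t\ge0$ and real targets $Y_t$, put $\alpha_t(i)=\alpha_t\mathbb 1\{i=i_t\}$. The *ordered iteration* starts from any $X_0\in\mathbb R^{\mathcal I}$ and sets

$$
\overline X_{t+1}(i)=(1-\alpha_t(i))X_t(i)+\alpha_t(i)Y_t,\qquad X_{t+1}=\Pi_{i_t}\overline X_{t+1}. \tag{2}
$$

OQL is the case where $X_t=Q_t$, the index $i_t=(s_t,a_t)$ is the visited pair, and

$$
Y_t=r_{t+1}+\gamma\max_b Q_t(s'_t,b).
$$

Here $r_{t+1}$ and $s'_t$ are the observed reward and next state. It is not required that $s_{t+1}=s'_t$, so restarts are allowed. The usual assumptions are made with respect to a filtration $\{\mathcal F_t\}$.

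**ASSUMPTION 1.** *$Q_0$ is $\mathcal F_0$-measurable, $i_t$ and $\alpha_t$ are $\mathcal F_t$-measurable, and $r_{t+1}$ and $s'_t$ are $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, the state $s'_t$ has law $p(\cdot\mid i_t)$, and $r_{t+1}$ has mean $r(i_t)$ and variance at most a constant $\sigma^2$.*

**ASSUMPTION 2.** *For every $i\in\mathcal I$, $\sum_t\alpha_t(i)=\infty$ and $\sum_t\alpha_t(i)^2<\infty$ w.p.1.*

**THEOREM 1** (Theorem 2 of [1]). *Under Assumptions 1 and 2, if $q_*$ is monotone, then the OQL iterates satisfy $Q_t\to q_*$ w.p.1.*

### 4.2 Generic sequences

The first lemma is standard and contains all the probability that is needed. Its proof uses Doob's theorem that a martingale bounded in $L^2$ converges w.p.1 [11].

**LEMMA 1.** *Let $\beta_t$ be $\mathcal F_t$-measurable and $\xi_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\sum_t\beta_t^2\,\mathbb E[\xi_t^2\mid\mathcal F_t]<\infty$ w.p.1. Then $\sum_t\beta_t\xi_t$ converges w.p.1.*

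PROOF. For an integer $K$, keep the term $\beta_t\xi_t$ only on the $\mathcal F_t$-measurable event $\{\sum_{k\le t}\beta_k^2\,\mathbb E[\xi_k^2\mid\mathcal F_k]\le K\}$. The resulting partial sums form a martingale with second moments at most $K$, so they converge w.p.1. On almost every path, some $K$ keeps all the terms. ∎

The second lemma is deterministic and holds on any finite partially ordered set $\mathcal I$.

**LEMMA 2** (Comparison). *Let $X_t$ obey (2) with $Y_t=y_t+\xi_t$. Suppose that, for every $i$, $\alpha_t(i)\to0$, $\sum_t\alpha_t(i)=\infty$ and $\sum_t\alpha_t(i)\xi_t$ converges. Let $U_t$ be monotone vectors with $U_t\le U_{t+1}$ and $y_t\le U_t(i_t)$ for all large $t$. Then*

$$
\limsup_{t\to\infty}\,\big(X_t(i)-U_t(i)\big)\le0\qquad\text{for every } i\in\mathcal I .
$$

PROOF. By induction along the order, fix $i$ and assume the conclusion for all $j<i$. This assumption is empty when $i$ is minimal. Fix $\varepsilon>0$ and set

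$$
R_t=\sum_{k\ge t}\alpha_k(i)\xi_k,\qquad D_t=X_t(i)+R_t-U_t(i)-\varepsilon .
$$

Note that $R_t\to0$. The claim is that, for all large $t$,

$$
D_{t+1}^+\le(1-\alpha_t(i))\,D_t^+. \tag{3}
$$

*Case 1: $X_{t+1}(i)>\overline X_{t+1}(i)$.* The projection has raised component $i$, so $X_{t+1}(i)=X_{t+1}(j)$ for $j=i_t<i$. Since $U_{t+1}$ is monotone,

$$
D_{t+1}\le X_{t+1}(j)-U_{t+1}(j)+R_{t+1}-\varepsilon .
$$

By the induction hypothesis, the right side is negative for large $t$, for all the finitely many $j<i$.

*Case 2: $X_{t+1}(i)\le\overline X_{t+1}(i)$.* Substituting (2), and using $R_t=\alpha_t(i)\xi_t+R_{t+1}$ and $U_{t+1}\ge U_t$, gives

$$
D_{t+1}\le(1-\alpha_t(i))D_t+\alpha_t(i)\big(y_t-U_t(i)+R_t-\varepsilon\big).
$$

The last term is zero if $i\ne i_t$. If $i=i_t$, it is nonpositive for large $t$, because $y_t\le U_t(i)$ and $R_t\le\varepsilon$.

As $\alpha_t(i)\le1$ for large $t$, (3) holds in both cases. Since $\sum_t\alpha_t(i)=\infty$, it forces $D_t^+\to0$. Thus $\limsup_t(X_t(i)-U_t(i))\le\varepsilon$, and $\varepsilon$ is arbitrary. ∎

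### 4.3 Convergence of Ordered Q-learning

PROOF OF THEOREM 1. Let $\Delta_t=\|Q_t-q_*\|$. Split the target as $Y_t=y_t+\xi_t$, where

$$
\xi_t=r_{t+1}+\gamma v_*(s'_t)-q_*(i_t),\qquad
y_t=q_*(i_t)+\gamma\Big(\max_bQ_t(s'_t,b)-\max_bq_*(s'_t,b)\Big).
$$

On every path,

$$
|y_t-q_*(i_t)|\le\gamma\Delta_t .
$$

By (1) and Assumption 1, $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\xi_t^2\mid\mathcal F_t]\le(\sigma+\|v_*\|)^2$. By Lemma 1, all the series $\sum_t\alpha_t(i)\xi_t$ converge w.p.1. Fix a path on which they converge and Assumption 2 holds.

Fix $T$ and put $m_t=\max_{T\le k\le t}\Delta_k$ for $t\ge T$. Lemma 2 applies to $Q_t$ with $U_t=q_*+\gamma m_t$. It also applies to $-Q_t$, which obeys (2) for the reversed order and the targets $-Y_t$, with $U_t=-q_*+\gamma m_t$. The two conclusions together give

$$
\limsup_{t\to\infty}\,(\Delta_t-\gamma m_t)\le0. \tag{4}
$$

If $\Delta_t$ were unbounded, then $m_t\to\infty$ and $\Delta_t=m_t$ infinitely often, which contradicts (4) because $\gamma<1$. Hence $L=\limsup_t\Delta_t$ is finite, and (4) gives $L\le\gamma\sup_{k\ge T}\Delta_k$. Letting $T\to\infty$ yields $L\le\gamma L$, so $L=0$. ∎

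**Remark.** Monotonicity of $q_*$ is also necessary. If $i<j$, then $Q_{t+1}(i)\le Q_{t+1}(j)$ whenever $i_t=i$, and this happens infinitely often by Assumption 2. Any limit of $Q_t$ is therefore monotone.

## 5 CONDITIONS FOR MONOTONICITY

This section is not needed for Theorem 1. It concerns how the hypothesis on $q_*$ can be checked. Call $G\subseteq\mathcal S$ an *upper set* if $s\in G$ and $s\le s'$ imply $s'\in G$. The following argument is classical; see [10, Sec. 4.7] for total orders.

**COROLLARY 1.** *Suppose that, whenever $s^-\le s^+$ and $a\in\mathcal A(s^-)$:*

*i. $a\in\mathcal A(s^+)$ and $r(s^-,a)\le r(s^+,a)$;*

*ii. $p(G\mid s^-,a)\le p(G\mid s^+,a)$ for every upper set $G$.*

*Then $q_*$ is monotone, and $Q_t\to q_*$ w.p.1 under Assumptions 1 and 2.*

PROOF. If $q$ is monotone, then $v(s)=\max_bq(s,b)$ is monotone by i. So $v$ is a constant plus a nonnegative combination of indicators of upper sets, namely its superlevel sets. By i and ii, the vector $r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)v(s')$ is monotone. Value iteration started at zero therefore stays monotone, and so does its limit $q_*$. Theorem 1 now applies. ∎

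Theorem 5 of [1] imposes condition ii only on the *tails* $G=\{\zeta:\zeta\ge s'\}$, and it also assumes supermodular rewards. In a total order every nonempty upper set is a tail. Corollary 1 then proves that theorem, without supermodularity.

For partial orders the tail condition is known to be weaker than ii [12], and it does not suffice.

**Example.** Take $\mathcal S=\{00,01,10,11\}$ with the componentwise order, a single action and $\gamma=1/2$. The reward is $0$ at $00$ and $1$ elsewhere, so it is monotone and trivially supermodular. From $11$ the next state is uniform on $\{00,11\}$. From every other state it is uniform on $\{01,10\}$.

The tails at $00,01,10,11$ have probabilities $(1,\frac12,\frac12,\frac12)$ from state $11$, and $(1,\frac12,\frac12,0)$ from the other states. The tail condition thus holds. However, (1) gives

$$
q_*(00)=1,\qquad q_*(01)=q_*(10)=2,\qquad q_*(11)=\tfrac53 .
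$$

So $q_*$ is not monotone. By the Remark, OQL cannot converge to it under Assumption 2.

## 6 CONCLUSIONS

In a finite discounted model satisfying Assumptions 1 and 2, Ordered Q-learning converges to $q_*$ w.p.1 exactly when $q_*$ is monotone. The projection adds just one case to the analysis: a raised component inherits its bound from a smaller one. The proof covers the one-step update, as does the theorem in [1]. Multi-step variants and convergence rates are not addressed.

## A CONVERGENCE FOR GENERAL MAPS

Lemma 2 also yields Theorem 4 of [1], where the map need not be a contraction but boundedness is assumed. Let $F:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal I}$ be continuous, with a unique fixed point $X^*$, and suppose that:

- $f\le g$ implies $F(f)\le F(g)$;
- $F(f+c)\le F(f)+c$ for all constants $c>0$;
- $F$ maps monotone vectors to monotone vectors.

These conditions follow from Assumption 3 of [1]. For the last one, note that $f$ is monotone exactly when $\Pi_kf=f$ for all $k$.

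**THEOREM 2.** *Let $X_t$ obey (2) with $Y_t=F(X_t)(i_t)+\xi_t$, where $X_t$, $i_t$ and $\alpha_t$ are $\mathcal F_t$-measurable and $\xi_t$ is $\mathcal F_{t+1}$-measurable. Suppose that $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\xi_t^2\mid\mathcal F_t]\le A+B\max_{k\le t}\|X_k\|^2$ for constants $A,B$. If Assumption 2 holds and $X_t$ is bounded w.p.1, then $X_t\to X^*$ w.p.1.*

PROOF. By boundedness and Lemma 1, the series $\sum_t\alpha_t(i)\xi_t$ converge w.p.1. Fix a path on which they converge, $X_t$ is bounded and Assumption 2 holds. Let

$$
W(i)=\max_{j\le i}\,\limsup_{t\to\infty}X_t(j),
$$

which is the smallest monotone vector above $\limsup_tX_t$.

For $\varepsilon>0$ and large $t$, one has $X_t\le W+\varepsilon$ and hence $F(X_t)\le F(W)+\varepsilon$. Apply Lemma 2 with $U_t\equiv F(W)+\varepsilon$ and let $\varepsilon\to0$. This gives $\limsup_tX_t\le F(W)$. Since $F(W)$ is monotone, $W\le F(W)$.

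The iterates $F^n(W)$ are therefore nondecreasing. Choose $c>0$ with $W\le X^*+c$. They remain below $X^*+c$, since $F(X^*+c)\le X^*+c$. By continuity they converge to a fixed point, which must be $X^*$. Hence $\limsup_tX_t\le W\le X^*$.

The map $f\mapsto-F(-f)$ satisfies the same conditions for the reversed order. The same argument applied to $-X_t$ gives $\liminf_tX_t\ge X^*$. ∎
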